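# Mesh-independent linear convergence in planar Prandtl–Reuss plasticity would imply PSPACE = EXP

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 74C05, 49M15, 65Y20, 68Q17.

*Key words and phrases.* Perfect plasticity, mesh independence, semismooth Newton, slip lines, lower bounds.

**Abstract.** We consider one load step of perfect plasticity for a homogeneous, isotropic, planar von Mises material. We construct a single $C^\infty$ load that satisfies the safe-load condition, admits a $C^\infty$ solution, and has the following property. An iterative solver that reduces the finite element energy error to a power of the mesh width $h$ in $(\log 1/h)^{O(1)}$ steps exists if and only if PSPACE = EXP. A step may be any finite-precision operation computable in polylogarithmic work space. This includes return mappings, line searches and the exact solution of linear systems. Unless PSPACE = EXP, the same obstruction applies to the stress regularization of Hintermüller and Rösel as its parameters grow. It also applies, on a smooth load depending on the solver, to every stress solver with a reliable stopping rule. The proof uses slightly curved slip lines to realize arbitrary systems of linear inequalities in a bar under tension. Without any complexity assumption, it also yields a smooth, computable, safe load none of whose displacement solutions is computable.

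## 1. Introduction

The existence theory of quasi-static perfect plasticity goes back to Johnson [15] and Suquet [27], and its variational form is due to Dal Maso, DeSimone and Mora [5]. After discretization in time, each load step is a convex minimization problem. The stress is unique. The displacement minimizes a functional of linear growth and need not be unique.

The standard solver is the return mapping combined with a generalized Newton method [26], whose local superlinear convergence on a fixed mesh is analyzed in [24]. One would like the convergence to be mesh-independent as well; cf. [13]. In the presence of hardening this is attainable. The energy is then strongly convex, so that even the iteration with the elastic stiffness matrix converges at a mesh-independent linear rate. Faster methods are given in [11, 23].

For perfect plasticity, Hintermüller and Rösel [12] attribute the observed mesh dependence to the lack of a well-defined iteration in function space. They regularize the stress problem with two parameters $\mu,\gamma$ and obtain, in the plane and for fixed parameters, a semismooth Newton method in function space. They propose to reach the original problem by path-following, but leave the analysis of this limit open. Mesh sensitivity remains a concern for related nonsmooth problems [2]. For the primal-dual active set method applied to obstacle problems, it has recently been explained in [21]. A result about one method does not tell us whether a better method exists.

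We show that for perfect plasticity none does, unless two complexity classes coincide. Here PSPACE is the class of decision problems solvable with polynomial memory, and EXP is the class of those solvable in exponential time. The inclusion PSPACE $\subset$ EXP is conjectured to be strict. Our results concern a planar rectangular bar of von Mises material that is initially undeformed. They cover finite-precision iterations whose steps can be carried out in polylogarithmic work space (Definition 2.1), as the steps of Newton-type methods can.

Suppose that PSPACE $\ne$ EXP. Then there is one smooth safe load for which no such solver reaches an energy error $h^\alpha$, for any $\alpha>0$, in polylogarithmically many steps (Theorem 6.1). The load depends neither on the mesh nor on the solver. It has a smooth solution, and linear finite elements approximate the energy at the optimal order. Thus the obstruction is not caused by strain localization or low multiplier regularity. The complexity assumption cannot be removed, because it is equivalent to the conclusion. Under the same assumption we obtain lower bounds for the scheme of [12] (Theorem 6.3) and for stress solvers with a reliable stopping rule (Theorem 6.4). Finally, and unconditionally, there is a smooth computable load whose displacements cannot be approximated with guaranteed accuracy by any algorithm (Theorem 6.5).

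The closest earlier results belong to the complexity theory of real functions [19]. The Poisson equation is complete for the counting class #P [18]. Lipschitz ordinary differential equations [17] and classes of linear evolution equations [20] are complete for PSPACE. Hardness at these levels does not obstruct a mesh-independent iteration, since such an iteration itself runs in polynomial space. From this literature we borrow the device of placing all instances of a decision problem in shrinking boxes. The encoding of computations by well-conditioned linear inequalities is also known in substance [7, 8, 16]. The new ingredient is an exact and stable realization of arbitrary linear inequalities by the flow rule of a homogeneous material, using only smooth loads.

The paper is organized as follows. Section 2 states the incremental problem and defines solvers. Section 3 provides the systems of inequalities. In Section 4 one such system is realized by a slip-line field, and in Section 5 infinitely many of these fields are combined into one load. Section 6 contains the lower bounds and some open questions.

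## 2. The time-incremental problem and its solvers

**2.1. Problem statement.** Let
$$\Omega=\{(x,y)\in\mathbb R^2:\ |x-y|<1,\ |x+y|<20\}.$$
The two short sides form the clamped part $\Gamma_0$ of the boundary, and the long sides form $\Gamma_1$. We write $\mathbb M$ for the symmetric $2\times2$ matrices with the Frobenius norm and $\mathbb M_0$ for the trace-free ones. Further,
$$Q=L^2(\Omega;\mathbb M),\qquad V=\{u\in H^1(\Omega)^2:u|_{\Gamma_0}=0\}.$$
The elasticity tensor is $\mathbb Ce=\operatorname{dev}e+\kappa(\operatorname{tr}e)I$ with a fixed rational $\kappa>0$. The yield condition is $|\operatorname{dev}\sigma|\le1$, and $\pi$ denotes the pointwise projection onto this set.

A load is a pair $(f,g)$ of forces on $\Omega$ and $\Gamma_1$. Throughout, *smooth* means $C^\infty$ up to the boundary. We call a load *safe* if some smooth $\hat\sigma$ satisfies
$$-\operatorname{Div}\hat\sigma=f,\qquad \hat\sigma\nu=g\ \text{ on }\Gamma_1,\qquad |\operatorname{dev}\hat\sigma|\le\tfrac78 .$$

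As in [5, 12], $W_{\rm ad}$ consists of all $(u,e,p)\in BD(\Omega)\times Q\times M(\Omega\cup\Gamma_0;\mathbb M_0)$ with $\varepsilon(u)=e+p$ in $\Omega$ and $p=-u\odot\nu\,\mathcal H^1$ on $\Gamma_0$. For such triples, Green's formula on Lipschitz domains [1] gives
$$(\tau,e)+\int\tau:dp=-(\operatorname{Div}\tau,u)+\int_{\Gamma_1}\tau\nu\cdot u\qquad\forall\,\tau\in C^1(\overline\Omega;\mathbb M).\tag{2.1}$$
The first load step from the undeformed state and its dual read as follows.

**Problem (P).** Minimize over $W_{\rm ad}$
$$J(u,e,p)=\tfrac12(\mathbb Ce,e)+|p|(\Omega\cup\Gamma_0)-(f,u)-\int_{\Gamma_1}g\cdot u .$$

**Problem (D).** Minimize $\frac12(\mathbb C^{-1}\sigma,\sigma)$ over all $\sigma\in Q$ with $-\operatorname{Div}\sigma=f$, $\sigma\nu=g$ on $\Gamma_1$ and $|\operatorname{dev}\sigma|\le1$.

For a safe load, (D) has a unique solution $\bar\sigma$. For $u\in V$ the optimal plastic strain is $p(u)=\varepsilon(u)-\pi(\varepsilon(u))$. The reduced energy
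$$\mathcal E(u)=J\big(u,\varepsilon(u)-p(u),p(u)\big)$$
is convex and has a Lipschitz continuous derivative on $V$. Fenchel duality [6, Chapter III] yields
$$\inf_V\mathcal E=-\tfrac12(\mathbb C^{-1}\bar\sigma,\bar\sigma).\tag{2.2}$$

Let $\mathcal T_\ell$ be the $\ell$-th uniform refinement of a partition of $\Omega$ into two triangles. We put $h=2^{-\ell}$ and denote by $V_\ell\subset V$ the corresponding space of piecewise affine functions.

**2.2. Iterative solvers.** A bound on the number of iterations is meaningful only if the power of one iteration is limited. In the following, a load is always given together with a subroutine that returns its values at dyadic points to any requested number of digits.

**Definition 2.1.** A *solver* is a Turing machine that, given a level $\ell\ge2$, transforms a bit string $s_k$ on a read-only tape into a bit string $s_{k+1}$ on a write-only tape. This transformation is a *step*, and $s_0$ is empty. We require the following.

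(i) The work tape, which also holds the calls to the load and their answers, has length $\operatorname{poly}(\ell)$.

(ii) All states $s_k$ have length at most $2^{\operatorname{poly}(\ell)}$.

A state may contain a stopping flag and an *iterate*. The latter is a piecewise affine function on some $\mathcal T_j$, listed by dyadic coefficients with $\operatorname{poly}(\ell)$ digits.

Only the map $s_k\mapsto s_{k+1}$ matters here, not its practical implementation. Every operation in the uniform parallel class NC can be carried out in polylogarithmic space [4]. This includes arithmetic, summation and the exact solution of nonsingular rational linear systems [3]. A composition of $\operatorname{poly}(\ell)$ steps is again a step, by the argument of Lemma 2.2 below.

One step may therefore evaluate the return mapping, assemble and solve a Newton system, perform a line search, update penalty parameters and multipliers, and change the mesh. It may use any discretization internally. In particular, finite-precision semismooth Newton, interior point and splitting methods are solvers. The exact solution of a global nonlinear subproblem, or a sequential nonlinear Gauss–Seidel sweep, is not in general a single step.

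**Lemma 2.2.** *If the calls to the load are answered in space $\operatorname{poly}(\ell)$, then every bit of $s_k$ can be computed in space $k\operatorname{poly}(\ell)$.*

*Proof.* Simulate the $k$-th step and discard all output except the required bit. Whenever a bit of $s_{k-1}$ is read, compute it recursively. Each of the $k$ recursion levels stores one work tape and two tape positions. □

A function is *computable in polynomial space* if its value at a dyadic point can be found up to $2^{-k}$ in space polynomial in $k$ and the length of the point. Polynomial space suffices to add exponentially many numbers. We may thus evaluate integrals of piecewise Lipschitz functions by Riemann sums, and derivatives of smooth functions by difference quotients, whenever the relevant constants are at most exponential. This will be used without further comment.

## 3. Stable systems of linear inequalities

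Fix an EXP-complete set $L\subset\mathbb N=\{1,2,\dots\}$, with integers written in binary. Then PSPACE = EXP if and only if $L\in$ PSPACE. Inequalities between vectors and scalars are understood componentwise.

The next lemma encodes $L$ by inequalities that tolerate an error inversely proportional to their number. It expresses an interactive proof in the manner of Fortnow and Lund [8] as a linear program, and it uses Shen's degree reduction [25]. We claim no novelty for it, but include the proof because we need this precise form.

**Lemma 3.1.** *Let $q_0\in\mathbb N$. For every $m\in\mathbb N$ there are an integer $q$ with $q_0\le q\le\operatorname{poly}(\log m)$ and $d:=2^q\ge m$, a matrix $M\in[-1,1]^{d\times d}$ and a vector $b\in[-1,1]^d$ with the following properties.*

*(i) The number $q$ and each entry of $M$ and $b$ are rational and computable in space $\operatorname{poly}(\log m)$. The last row of $(M,b)$ vanishes.*

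*(ii) Some $z\in[0,1]^d$ satisfies $Mz\ge b$, with $z_1=1$ if $m\in L$.*

*(iii) Every $z\ge0$ with $Mz\ge b-1/d$ satisfies $z_1\ge\frac34$ if $m\in L$, and $z_1\le\frac14$ if $m\notin L$.*

*Proof. Step 1 (polynomials).* For a suitable $n=\operatorname{poly}(\log m)$, the computation of a one-tape machine for $L$ is a cellular automaton
$$c_{t+1}(i)=G\big(c_t(i-1),c_t(i),c_t(i+1)\big),\qquad i\in\mathbb Z/2^n\mathbb Z,$$
over a fixed alphabet $\{0,\dots,A\}$. We arrange that $c_{2^n}(0)$ is $1$ if $m\in L$ and $0$ otherwise. Put $D=3An^2$ and $R=(n+1)2^n$, and let $\mathbb F$ be the smallest prime field with $|\mathbb F|>16DR$. Extend $G$ to a polynomial over $\mathbb F$ of degree at most $3A$.

Identify $i$ with its binary digits $x\in\{0,1\}^n$. The maps $i\mapsto i\pm1$ extend to polynomial maps $s^\pm$ of degree at most $n$. Indeed, the new $j$-th digit is $x_j+w-2x_jw$, where $w=\prod_{k<j}x_k$ or $w=\prod_{k<j}(1-x_k)$, respectively.

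Let $P_0$ be the multilinear extension of $c_0$ to $\mathbb F^n$. Apply to it the operation $P\mapsto G(P\circ s^-,P,P\circ s^+)$, followed by the $n$ operations
$$P\mapsto(1-x_j)P|_{x_j=0}+x_jP|_{x_j=1},\qquad j=1,\dots,n.$$
The latter change no value on $\{0,1\}^n$ and do not increase the degree. The result is the multilinear extension of $c_1$. Repeating this, we obtain polynomials $P_0,\dots,P_R$ of degree at most $D$ with $P_R(0)=c_{2^n}(0)$. Each operation uses at most three values of its argument. Hence
$$P_{k+1}(x)=G_k\big(x,P_k(y_{k,x}(0)),P_k(y_{k,x}(1)),P_k(y_{k,x}(2))\big)$$
with explicit maps $G_k$ and explicit curves $y_{k,x}:\mathbb F\to\mathbb F^n$ of degree at most two.

*Step 2 (inequalities).* We introduce unknowns $z(k,x,v)$ for $0\le k\le R$, $x\in\mathbb F^n$ and $v\in\mathbb F$, with $z_1=z(R,0,1)$. For all $x$, all $k<R$ and all univariate polynomials $\Pi$ of degree at most $2D$, we require
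$$z(0,x,P_0(x))\ge1,\tag{3.1}$$
$$z\big(k+1,x,G_k(x,\Pi(0),\Pi(1),\Pi(2))\big)-\frac1{|\mathbb F|}\sum_{r\in\mathbb F}z\big(k,y_{k,x}(r),\Pi(r)\big)\ge0,\tag{3.2}$$
$$-\tfrac12z(R,0,1)-\tfrac12z(R,0,0)\ge-\tfrac9{16}.\tag{3.3}$$
There are $2^{\operatorname{poly}(n)}$ unknowns and inequalities. We pad the system with zeros so that it is square, has a zero last row, and has size $d=2^q\ge\max\{m,2^{q_0},32(R+1)\}$. Of the polynomials $P_k$ only $P_0$ occurs, and its values are sums of $2^n$ explicit terms. This proves (i).

For (ii), put $z(k,x,v)=1$ if $v=P_k(x)$, and $z(k,x,v)=2Dk/|\mathbb F|\le\frac18$ otherwise. Then (3.1) and (3.3) hold, and so does (3.2) if its first term equals $1$. In the remaining case $\Pi\ne P_k\circ y_{k,x}$, so these two polynomials agree in at most $2D$ points. The average in (3.2) is then at most $2D(k+1)/|\mathbb F|$, as required.

For (iii), take $\Pi=P_k\circ y_{k,x}$. Induction gives $z(k,x,P_k(x))\ge1-(k+1)/d$. Thus $z(R,0,P_R(0))\ge\frac{31}{32}$, and the other unknown in (3.3) is at most $\frac98+\frac2d-\frac{31}{32}\le\frac14$. □

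## 4. Linear inequalities as slip-line fields

**4.1. Kinematics.** Let
$$S=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T=\frac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
For a smooth function $\theta$ we set
$$N_\theta=S+\theta T,\qquad \Box\psi=\psi_{xx}-\psi_{yy},\qquad L_\theta\psi=2\psi_{xy}+\theta\,\Box\psi .$$
The tensor $N_\theta$ will be the direction of plastic flow. The field $w=\sqrt2(-\psi_y,\psi_x)$ satisfies $\varepsilon(w)=(\Box\psi)S-2\psi_{xy}T$. Therefore
$$L_\theta\psi=0\quad\Longrightarrow\quad\varepsilon(w)=(\Box\psi)N_\theta .\tag{4.1}$$
This is a form of Geiringer's equations [10]. Dually, the Airy stress
$$\tau_\phi=\sqrt2\begin{pmatrix}-\phi_{yy}&\phi_{xy}\\ \phi_{xy}&-\phi_{xx}\end{pmatrix}\quad\text{satisfies}\quad\operatorname{Div}\tau_\phi=0,\qquad\tau_\phi:N_\theta=L_\theta\phi .\tag{4.2}$$

For $\theta=0$ the slip lines are horizontal and vertical, and slips along different lines do not interact. We shall represent an unknown $z_j$ by slip in a vertical strip. A small perturbation $\theta$ induces slip proportional to $(Mz)_i$ in the $i$-th horizontal strip. Three elastic patches exclude other sources of slip. The sign condition in the flow rule then becomes the $i$-th inequality.

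**4.2. The reference cell.** Fix $H\in C^\infty(\mathbb R;[0,1])$ with $H=0$ on $(-\infty,-\frac13]$ and $H=1$ on $[0,\infty)$. Fix also $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $\int\varphi=1$. We choose both computable in polynomial space. For an interval $I=[s,s+t]$ put
$$\chi_I(x)=H\Big(\frac{x-s}t\Big)H\Big(\frac{s+t-x}t\Big),\qquad\varphi_I(x)=\frac1t\varphi\Big(\frac{x-s}t\Big).$$
We write $(F\otimes G)(x,y)=F(x)G(y)$.

A *cell* consists of an integer $q\ge q_0$, a number $\delta\in[0,a^2]$, a matrix $M\in[-1,1]^{d\times d}$ and a vector $b\in[-1,1]^d$. Here and below
$$d=2^q,\qquad a=2^{-q^2}=d^{-q},\qquad\eta=\frac1{2d}.$$
The constant $q_0$ will be enlarged finitely many times. We write $F=O_*(t)$ if $\|F\|_{C^k}\le d^{c_k}t$ for every $k$, with $c_k$ depending only on $k$. The same notation is used for numbers. A number that is $O_*(a)$ is smaller than any prescribed negative power of $d$ once $q_0$ is large.

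Let $Y=(0,9)^2$, let $I_k=[2k-1,2k]$ for $k=1,\dots,4$, and let
$$K_j=3+\tfrac1{2d+3}[2j+1,2j+2],\qquad j=0,\dots,d .$$
The functions $\chi_{K_j}$ have disjoint supports in $(3,4)$. For $i=1,\dots,d$ put
$$\Theta_i(y)=\int_0^y(\chi_{K_i}-\chi_{K_0}),\qquad\zeta_i=\chi_{I_3}\otimes\chi_{K_i},$$
so that $\Theta_i\in C_c^\infty(3,4)$. With $\Xi(x,y)=\chi_{I_2}(x)H(y-3)+H(x-3)\chi_{I_2}(y)$, we define on $\mathbb R^2$
$$\begin{aligned}
\theta&=2\delta\sum_{i,j=1}^dM_{ij}\,\chi_{K_j}\otimes\Theta_i,\\
\omega&=a\big[\chi_{I_1}\otimes(\chi_{I_1}+\chi_{I_2})+\chi_{I_3}\otimes\chi_{I_1}\big],\\
\lambda^0&=ad\,\varphi_{I_4}(x)+a\Big(\Xi-\sum_{i=1}^d\zeta_i\Big)+a\delta\sum_{i=1}^d(\eta-b_i)\zeta_i .
\end{aligned}\tag{4.3}$$
The function $\omega$ will be the distance of the stress from the yield surface, and $\lambda^0$ will be an offset for the plastic multiplier. We have $\theta=O_*(\delta)$ and $\omega,\lambda^0=O_*(a)$. Moreover, $\theta$ is supported in $(3,4)^2$, $\omega$ is supported in $Y$, and $\lambda^0$ is supported in the cross
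$$X=\big([\tfrac12,8]\times\mathbb R\big)\cup\big(\mathbb R\times[\tfrac12,8]\big).$$

**4.3. From inequalities to slip.** The following solution is exact and vanishes outside $X$. Both facts are needed to combine infinitely many cells.

**Lemma 4.1.** *Suppose that $Mz\ge b$ for some $z\in[0,1]^d$. Then there are smooth fields $w,\lambda=O_*(a)$ on $\mathbb R^2$, supported in $X$, such that*
$$\varepsilon(w)=(\lambda-\lambda^0)N_\theta,\qquad\lambda\ge0,\qquad\omega\lambda=0 .$$

*Proof. Step 1 (solution of $L_\theta\psi=0$).* The function $\beta=a\sum_jz_j(\varphi_{K_j}-\varphi_{I_4})$ has mean zero. Hence there is $\psi^0=\psi^0(x)=O_*(a)$ with $\psi^0_{xx}=\beta$ and with $\psi^0_x$ supported in $[3,8]$.

For $F\in C_c^\infty((3,4)^2)$ let $\mathcal IF(x,y)=\frac12\int_{-\infty}^x\int_{-\infty}^yF$. This operator is bounded in every $C^k$ norm, and $\nabla\mathcal IF$ is supported in
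$$X^+=\big(I_2\times[3,\infty)\big)\cup\big([3,\infty)\times I_2\big).$$
Put $\psi^1=-\mathcal I(\theta\beta)=O_*(a\delta)$. Then $L_\theta(\psi^0+\psi^1)=\theta\,\Box\psi^1=O_*(a\delta^2)$.

In the variables $t=x+y$ and $s=x-y$ we have $L_\theta=2(\partial_t^2-\partial_s^2+2\theta\,\partial_t\partial_s)$, which is strictly hyperbolic in $t$. We use the standard existence theorem and energy estimate for such operators [14, Section 23.2]. For $F\in C_c^\infty((3,4)^2)$ they give a smooth solution of $L_\theta\psi=F$ that vanishes for $t\le6$ and satisfies
$$\|\psi\|_{C^k([3,4]^2)}\le C_k\|F\|_{C^{k+2}} .$$
Here $C_k$ depends only on $k$ and on bounds for finitely many derivatives of $\theta$. Since $\theta=O_*(a^2)$, these bounds are uniform over all cells.

Let $\psi^2$ be this solution for $F=-\theta\,\Box\psi^1$. It satisfies $2\psi^2_{xy}=-\theta\,\Box(\psi^1+\psi^2)$. By uniqueness for the wave equation,
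$$\psi^2=-\mathcal I\big(\theta\,\Box(\psi^1+\psi^2)\big).$$
Thus $\psi^2=O_*(a\delta^2)$ on all of $\mathbb R^2$, and $\nabla\psi^2$ is supported in $X^+$.

Set $\psi=\psi^0+\psi^1+\psi^2$, $w=\sqrt2(-\psi_y,\psi_x)$ and $\lambda=\lambda^0+\Box\psi$. The identity for $\varepsilon(w)$ follows from (4.1). The support of $\lambda$ lies in $\{x\in I_2\cup I_4\}\cup\{x,y\ge\frac83\}$, where $\omega=0$.

*Step 2 (sign).* Write $\lambda=(\beta+ad\,\varphi_{I_4})(x)+\lambda'$. The first term is nonnegative because $0\le z_j\le1$. Outside $X^+$ we have $\lambda'=a\Xi\ge0$. On $X^+$, away from the supports of the $\zeta_i$, we have $\Xi\ge1$ and hence $\lambda'\ge a-O_*(a\delta)\ge0$.

On the support of $\zeta_i$ we have $\Xi=1$ and $x>4$, so that
$$\Box\psi^1(x,y)=\tfrac12\int\theta_y(x',y)\beta(x')\,dx'=a\delta\,(Mz)_i\,\chi_{K_i}(y).$$
Consequently,
$$\lambda'=a(1-\zeta_i)+a\delta\,\zeta_i\big(\eta+(Mz-b)_i\big)+a\delta\,(Mz)_i\big(\chi_{K_i}(y)-\zeta_i\big)+O_*(a\delta^2).$$
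Since $0\le\chi_{K_i}(y)-\zeta_i\le1-\zeta_i$ and $|(Mz)_i|\le d$, we obtain for large $q_0$
$$\lambda'\ge a(1-\zeta_i)(1-\delta d)+a\delta\eta\,\zeta_i-O_*(a\delta^2)\ge a\delta\eta-O_*(a\delta^2)\ge0 .\qquad\square$$

**4.4. From slip to inequalities.** The converse must apply to approximate solutions, whose multipliers may be measures.

**Lemma 4.2.** *Let $\delta>0$. Let $\lambda\ge0$ be a measure on $Y$, put $\Lambda=\lambda-\lambda^0\,dx\,dy$, and suppose that*
$$\lambda(Y)\le d^5,\qquad\int\omega\,d\lambda\le\delta^3,\qquad\Big|\int L_\theta\phi\,d\Lambda\Big|\le\delta^3\|\phi\|_{C^3}\quad\forall\,\phi\in C_c^\infty(Y).\tag{4.4}$$
*Then the numbers $z_j=a^{-1}\int\chi_{K_j}\otimes\varphi_{I_1}\,d\lambda$, $j=1,\dots,d$, satisfy $z\ge0$ and $Mz\ge b-1/d$.*

*Proof.* We have $|\Lambda|(Y)=O_*(1)$. On the elastic patches
$$\mathcal A=\big(I_1\times(I_1\cup I_2)\big)\cup(I_3\times I_1)$$
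we have $\omega=a$ and $\lambda^0=0$. Hence $|\Lambda|(\mathcal A)\le\delta^3/a\le\delta^2$.

Let $F,G\in C_c^\infty(0,9)$ have mean zero, and let $\hat F,\hat G$ be their compactly supported primitives. We test (4.4) with $\phi=\hat F\otimes\hat G$, for which
$$L_\theta\phi=2F\otimes G+\theta\,(F'\otimes\hat G-\hat F\otimes G').\tag{4.5}$$

First let $1\le i,j,k\le d$ and $\rho_{ki}=\Theta_k\varphi_{K_i}'$. Integration by parts shows that $\int\rho_{ki}$ equals $-1$ if $k=i$ and $0$ otherwise. Choose
$$F=\chi_{K_j}-\Big(\int\chi_{K_j}\Big)\varphi_{I_1},\qquad G=\rho_{ki}-\Big(\int\rho_{ki}\Big)\varphi_{I_1}.$$
The term with $\theta$ in (4.5) contributes $O_*(\delta)$. The function $\varphi_{I_1}\otimes G$ is supported in $\mathcal A$, and $\lambda^0=0$ on $I_2\times I_1$. Therefore
$$\int\chi_{K_j}\otimes\rho_{ki}\,d\Lambda=az_j\int\rho_{ki}+O_*(\delta).\tag{4.6}$$

Next choose $F=\varphi_{I_1}-\varphi_{I_3}$ and $G=\varphi_{K_i}-\varphi_{I_1}$. Up to terms supported in $\mathcal A$, the product $F\otimes G$ equals $-\varphi_{I_3}\otimes\varphi_{K_i}$. On the support of $\theta$ we have $\hat F=1$, $F'=0$ and $G'=\varphi'_{K_i}$. By (4.4)–(4.6),
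$$\int\varphi_{I_3}\otimes\varphi_{K_i}\,d\Lambda=-\delta\sum_{k,j}M_{kj}\int\chi_{K_j}\otimes\rho_{ki}\,d\Lambda+O_*(\delta^2)=a\delta\,(Mz)_i+O_*(\delta^2).$$
On $I_3\times K_i$ we have $\lambda^0=a\delta(\eta-b_i)$. Since $\lambda\ge0$, the left-hand side is at least $a\delta(b_i-\eta)$. Dividing by $a\delta$ and using $\delta/a\le a$, we find
$$(Mz)_i\ge b_i-\eta-O_*(a)\ge b_i-1/d .\qquad\square$$

## 5. Construction of the load

**5.1. Superposition of cells.** Let $(q_m,\delta_m,M^m,b^m)_{m\in\mathbb N}$ be a sequence of cells with $d_m\ge m$. Quantities belonging to the $m$-th cell carry the index $m$. Put
$$r_m=\frac1{9m(m+1)},\qquad\Phi_m(x,y)=\frac{(1,1)}{m+1}+r_m(x,y),\qquad Y_m=\Phi_m(Y)=\Big(\frac1{m+1},\frac1m\Big)^2\subset\Omega .$$
The cross $\Phi_m(X)$ meets no $Y_{m'}$ with $m'\ne m$. Its intersection with $\overline\Omega$ lies in $\{|t|\le3\}$, where $t=x+y$. From now on,
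$$\theta=\sum_m\theta_m\circ\Phi_m^{-1},\qquad\omega=\sum_m\omega_m\circ\Phi_m^{-1},\qquad\lambda^0=\sum_m\lambda_m^0\circ\Phi_m^{-1}.\tag{5.1}$$
Since $r_m^{-1}\le18d_m^2$, the $m$-th terms have $C^k$ norm at most $d_m^{\,c_k-q_m}\le C_km^{-2}$, with new exponents $c_k$. The sums are thus smooth, with bounds independent of the sequence. Their suprema tend to zero as $q_0\to\infty$. In the rest of this section, constants are independent of the sequence and of large $q_0$.

Let $n=N_\theta/|N_\theta|$ and
$$\xi=\chi_{[-1,1]}(x-y)\big[(1-\omega)n+\lambda^0N_\theta-S\big]\in C_c^\infty(\mathbb R^2;\mathbb M_0),\qquad v=2\operatorname{Div}\Delta^{-1}\xi,$$
where $\Delta^{-1}$ is the Newtonian potential. In two dimensions, every $\mathbb M_0$-valued field $\Psi$ satisfies $2\operatorname{dev}\varepsilon(\operatorname{Div}\Psi)=\Delta\Psi$. Hence $\operatorname{dev}\varepsilon(v)=\xi$.

Let $U\in C_c^\infty(-20,20)$ be given by
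$$U'(t)=\chi_{[-3,3]}(t)-\tfrac12\chi_{[-3,3]}(t-12)-\tfrac12\chi_{[-3,3]}(t+12).$$
We define on $\overline\Omega$
$$u^0=\frac{U(t)}{\sqrt2}(1,1)+\chi_{[-6,6]}(t)\,v,\qquad e^*=\varepsilon(u^0)-\lambda^0N_\theta,\qquad\sigma^*=\mathbb Ce^* .$$
The *load associated with the sequence* is
$$f=-\operatorname{Div}\sigma^*,\qquad g=\sigma^*\nu .\tag{5.2}$$
It is built from the coefficients of the systems $M^mz\ge b^m$, with no reference to their solutions.

**Lemma 5.1.** *(i) The load (5.2) is smooth and safe. Moreover, $|\operatorname{dev}\sigma^*|\le1$, and $\operatorname{dev}\sigma^*=(1-\omega)n$ for $|t|\le3$.*

*(ii) Suppose that $q_m\le\operatorname{poly}(\log m)$, and that $q_m$, $\delta_m$, $\delta_mM^m_{ij}$ and $\delta_mb^m_i$ can be computed up to $2^{-k}$ in space $\operatorname{poly}(k+\log m)$. Then $\sigma^*$, $f$ and $g$ are computable in polynomial space. The algorithm uses the sequence only through these numbers, and it consults finitely many cells in each call.*

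*Proof.* (i) By construction,
$$\operatorname{dev}\sigma^*=\begin{cases}(1-\omega)n,&|t|\le3,\\ U'S,&3\le|t|\le6,\\ U'S+\operatorname{dev}\big(\nabla[\chi_{[-6,6]}(t)]\odot v\big),&|t|\ge6 .\end{cases}$$
For large $q_0$ this differs from $U'S$ by at most $\frac18$. We have $-\frac12\le U'\le1$ everywhere and $|U'|\le\frac12$ for $|t|\ge6$. It follows that $|\operatorname{dev}\sigma^*|\le1$. The constant uniaxial stress $E=S+I/\sqrt2$ satisfies $E\nu=0$ on $\Gamma_1$. Thus $\hat\sigma=\sigma^*-\frac14E$ is in equilibrium with the load, and $|\operatorname{dev}\hat\sigma|\le\frac34+\frac18$.

(ii) To evaluate (5.1) up to $2^{-k}$, it suffices to sum over $m\le C2^k$. By (4.3), each term is a sum of $2^{\operatorname{poly}(k)}$ computable terms. In polar coordinates,
$$v(\,\cdot\,)=\frac1\pi\int_0^{2\pi}\!\!\int_0^\infty\xi(\,\cdot-r\mathbf e_\vartheta)\,\mathbf e_\vartheta\,dr\,d\vartheta,\qquad\mathbf e_\vartheta=(\cos\vartheta,\sin\vartheta).$$
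On bounded sets, this is the integral of a smooth function over a bounded rectangle. The remaining operations are algebraic operations and differentiations of functions with uniform $C^k$ bounds. □

**5.2. Exact and approximate solutions.** Let $\mathcal S$ be the space of smooth stresses with $\operatorname{Div}\tau=0$ and $\tau\nu=0$ on $\Gamma_1$. For $p\in M(\Omega\cup\Gamma_0;\mathbb M_0)$ we define the residual
$$\mathcal R(p)=\int\big(d|p|-\sigma^*:dp\big)+\sup_{\tau\in\mathcal S,\ \|\tau\|_{C^1}\le1}\Big((\tau,e^*)+\int\tau:dp\Big)^2 .$$
The first term measures the violation of the flow rule, and the second that of compatibility. Put $J_0=-\frac12(\sigma^*,e^*)$. For $(u,e,p)\in W_{\rm ad}$, formula (2.1) gives
$$J(u,e,p)-J_0=\tfrac12\big(\mathbb C(e-e^*),e-e^*\big)+\int\big(d|p|-\sigma^*:dp\big)\ge c_0\,\mathcal R(p)\tag{5.3}$$
with $c_0>0$. For the inequality we have used that $\int\tau:dp=-(\tau,e)$ for $\tau\in\mathcal S$. Since $E\in\mathcal S$, every $p$ also satisfies
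$$\tfrac18|p|(\Omega\cup\Gamma_0)\le\int\big(d|p|-\sigma^*:dp\big)+\tfrac14\int E:dp\le C\big(1+\mathcal R(p)\big).\tag{5.4}$$
Finally, let
$$Z_m(p)=\frac1{a_mr_m^2}\int\big[(\chi_{K_1}\otimes\varphi_{I_1})\circ\Phi_m^{-1}\big]\,S:dp,$$
where $K_1$ is the interval belonging to the $m$-th cell.

**Theorem 5.2.** *The load associated with a sequence of cells has the following properties.*

*(i) Suppose that $M^mz\ge b^m$ has a solution in $[0,1]^{d_m}$ whenever $\delta_m>0$. Then (P) has a smooth solution $(\bar u,e^*,\bar p)$ with $\bar u\in V$. Moreover, $\min(\mathrm P)=J_0$ and $\bar\sigma=\sigma^*$.*

*(ii) If $\delta_m>0$ and $\mathcal R(p)\le\delta_m^8$, then there is $z\ge0$ with $M^mz\ge b^m-1/d_m$ and $|z_1-Z_m(p)|\le\frac18$.*

*Proof.* (i) If $\delta_m=0$, the functions (4.3) do not depend on the system, and we replace it by the zero system. Lemma 4.1 then provides $w_m$ and $\lambda_m$ for every $m$. The sums
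$$w=\sum_mr_m\,w_m\circ\Phi_m^{-1},\qquad\lambda=\sum_m\lambda_m\circ\Phi_m^{-1}$$
are smooth for the same reason as (5.1). On $\Phi_m(X)$, only the $m$-th terms of $\theta$ and $\omega$ can be nonzero. Hence $\varepsilon(w)=(\lambda-\lambda^0)N_\theta$, $\lambda\ge0$ and $\omega\lambda=0$. In $\overline\Omega$, both $w$ and $\lambda$ vanish for $|t|>3$.

Put $\bar u=u^0+w$ and $\bar p=\lambda N_\theta$. Then $\bar u$ vanishes near $\Gamma_0$, $\varepsilon(\bar u)=e^*+\bar p$, and $|\bar p|-\sigma^*:\bar p=\omega|\bar p|=0$. By (5.3), this triple solves (P) with value $J_0$. As $\sigma^*$ is feasible for (D), it follows from (2.2) that $\bar\sigma=\sigma^*$.

(ii) We drop the index $m$ from $\delta$, $d$, $a$ and $r$. By (5.4), the total mass of $p$ is at most $C$. Write $p=\hat p\,|p|$ with $|\hat p|=1$. On $Y_m$ we have
$$1-\sigma^*:\hat p=\omega+\tfrac12(1-\omega)|\hat p-n|^2,$$
and $1-\sigma^*:\hat p\ge0$ elsewhere. For the measure $\lambda=|p|/|N_\theta|$, the Cauchy–Schwarz inequality therefore gives
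$$\int_{Y_m}\omega\,d\lambda\le\delta^8,\qquad|p-N_\theta\lambda|(Y_m)\le C\delta^4 .\tag{5.5}$$

Let $\phi\in C_c^\infty(Y_m)$. By (4.2), we have $\tau_\phi\in\mathcal S$ and $(\tau_\phi,e^*)=-\int\lambda^0L_\theta\phi$. The definition of $\mathcal R$ and (5.5) yield
$$\Big|\int L_\theta\phi\,d\lambda-\int\lambda^0L_\theta\phi\Big|\le C\delta^4\|\phi\|_{C^3}.$$
The rescaled measure $B\mapsto r^{-2}\lambda(\Phi_m(B))$ on $Y$ thus satisfies the three bounds in (4.4) with the constants $Cr^{-2}$, $r^{-2}\delta^8$ and $Cr^{-3}\delta^4$. Since $r^{-1}\le18d^2$ and $\delta\le d^{-2q}$, these are at most $d^5$, $\delta^3$ and $\delta^3$ for large $q_0$. Lemma 4.2 provides $z$. Finally, $S:N_\theta=1$ and (5.5) give
$$|z_1-Z_m(p)|\le C\delta^4/(ar^2)\le\tfrac18 .\qquad\square$$

The constant $q_0\ge3$ is now fixed.

## 6. Consequences for algorithmic schemes

**6.1. The primal problem.** Let $(f_L,g_L)$ be the load associated with the systems of Lemma 3.1 and with $\delta_m=a_m^2$. Note that $\log(1/\delta_m)\le\operatorname{poly}(\log m)$. By Lemma 3.1(iii) and Theorem 5.2(ii),
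$$\mathcal R(p)\le\delta_m^8\quad\Longrightarrow\quad Z_m(p)\ge\tfrac58\ \text{ if }m\in L,\qquad Z_m(p)\le\tfrac38\ \text{ if }m\notin L.\tag{6.1}$$

**Theorem 6.1.** *The load $(f_L,g_L)$ is smooth, safe and computable in polynomial space. For this load, (P) has a smooth solution, and $\inf_{V_\ell}\mathcal E-\min(\mathrm P)\le Ch^2$. For every $\alpha\in(0,2)$, the following statements are equivalent.*

*(i) There are a solver with iterates in $V_\ell$ and a constant $c$ such that, for this load and all large $\ell$, one of the first $\ell^c$ steps produces an iterate $u$ with*
$$\mathcal E(u)-\inf_{V_\ell}\mathcal E\le h^\alpha .$$

*(ii) PSPACE = EXP.*

*Proof.* The properties of the load follow from Lemmas 3.1 and 5.1 and Theorem 5.2(i). The smooth displacement $\bar u$ minimizes $\mathcal E$ on $V$, and $\mathcal E'$ is Lipschitz. Hence the nodal interpolant of $\bar u$ has energy at most $J_0+Ch^2$.

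Assume (i), and let $m$ be given. At a level $\ell$ to be chosen, evaluate the energies of the iterates from the first $\ell^c$ steps up to $h^2$. Let $u$ be an iterate with the smallest computed value. By (5.3), $\mathcal R(p(u))\le Ch^\alpha$. We can choose $\ell=\operatorname{poly}(\log m)$ so that this is at most $\delta_m^8$. By (6.1), an evaluation of $Z_m(p(u))$ up to $\frac1{16}$ decides whether $m\in L$. By Lemma 2.2, the whole computation takes space $\operatorname{poly}(\ell)$. Hence $L\in$ PSPACE.

Assume (ii). Restrict $\mathcal E$ to the functions in $V_\ell$ whose nodal values are bounded by a fixed integer exceeding $\|\bar u\|_\infty$. This is a convex function on a cube of dimension $O(h^{-2})$. Its Lipschitz constant is $h^{-O(1)}$ and its minimum is at most $J_0+Ch^2$. The ellipsoid method [9, Section 4.3] minimizes it up to $h^2$ in time $2^{\operatorname{poly}(\ell)}$, and the result may be rounded to $O(\ell)$ digits. Finding a given bit of this result, with $\ell$ written in unary, is a problem in EXP and hence in PSPACE. A solver can therefore write the result in a single step. □

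**Remark 6.2.** Suppose that PSPACE $\ne$ EXP.

(a) Theorem 6.1 excludes every error bound of the form $Ch^{-c}(1-\ell^{-c})^k$ for the $k$-th energy, even if the bound is required only down to the tolerance $h$. In particular, it excludes mesh-independent linear convergence.

(b) A solver may start from any fixed finite element function with dyadic coefficients, however close it is to $\bar u$ in $V$. Local linear convergence with a mesh-independent rate and radius is thus excluded as well.

(c) The energy error may be replaced by the residual. By (5.3), (5.4), an inverse estimate and Korn's inequality, $\|u\|_V\le Ch^{-1}(1+\mathcal E(u)-J_0)$ on $V_\ell$. By convexity, $\|\mathcal E'(u)\|_{V_\ell^*}\le h^3$ then implies an energy error $O(h^2)$.

**6.2. The regularized stress problems.** For $\mu,\gamma\ge1$, the scheme of [12] defines $\sigma_{\mu,\gamma}$ as the minimizer of
$$\tfrac12(\mathbb C^{-1}\sigma,\sigma)+\tfrac\mu2\|\operatorname{Div}\sigma+f\|^2+\tfrac\mu2\|\sigma-\pi(\sigma)\|^2+\tfrac1{2\gamma}B(\sigma,\sigma)$$
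over $\sigma\in H^1(\Omega;\mathbb M)$ with $\sigma\nu=g$ on $\Gamma_1$. Here $B$ is a bounded, symmetric, elliptic bilinear form on $H^1$, and the norms are those of $L^2$. We include the case $\gamma=\infty$, in which the last term is omitted and the space is $H(\operatorname{Div};\Omega)$.

**Theorem 6.3.** *Consider the load $(f_L,g_L)$. Let $\alpha\in(0,1]$, $\mu=2^\ell$ and $\gamma=\gamma(\ell)\in[\mu^\alpha,\infty]$. Suppose that, for some $c$ and all large $\ell$, a solver stops within $\ell^c$ steps with an iterate $\sigma$ satisfying*
$$\|\sigma-\sigma_{\mu,\gamma}\|\le\mu^{-1-\alpha}.$$
*Then PSPACE = EXP.*

*Proof.* Put $p=\mu(\sigma_{\mu,\gamma}-\pi(\sigma_{\mu,\gamma}))$ and $\tau_0=\sigma_{\mu,\gamma}-\sigma^*$. For all $\tau$ in the underlying space with $\tau\nu=0$ on $\Gamma_1$, optimality gives
$$(e^*+\mathbb C^{-1}\tau_0+p,\tau)+\mu(\operatorname{Div}\tau_0,\operatorname{Div}\tau)+\tfrac1\gamma B(\sigma^*+\tau_0,\tau)=0 .\tag{6.2}$$
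Pointwise, $p:\tau_0=|p|-\sigma^*:p+|p|^2/\mu$. Since $\sigma^*:\bar p=|\bar p|\ge\pi(\sigma_{\mu,\gamma}):\bar p$, we also have $\bar p:\tau_0\le\bar p:p/\mu$. Integration by parts yields
$$-(e^*,\tau_0)=(\bar p,\tau_0)+(\bar u,\operatorname{Div}\tau_0).$$
Taking $\tau=\tau_0$ in (6.2) and applying Young's inequality, we obtain
$$(\mathbb C^{-1}\tau_0,\tau_0)+\int(|p|-\sigma^*:p)+\frac{B(\tau_0,\tau_0)}{2\gamma}\le\frac{\|\bar p\|^2+\|\bar u\|^2}{2\mu}+\frac{B(\sigma^*,\sigma^*)}{2\gamma}\le C\mu^{-\alpha}.$$
For $\tau\in\mathcal S$, equation (6.2) now shows that $|(e^*+p,\tau)|\le C\mu^{-\alpha/2}\|\tau\|_{C^1}$. Hence $\mathcal R(p)\le C\mu^{-\alpha}$.

Since $\mathrm{id}-\pi$ is nonexpansive, the field $\tilde p=\mu(\sigma-\pi(\sigma))$ satisfies $\|\tilde p-p\|\le\mu^{-\alpha}$. Therefore
$$\mathcal R(\tilde p)\le2\mathcal R(p)+C\mu^{-\alpha}\le C2^{-\alpha\ell}.$$
As in Theorem 6.1, it follows from (6.1) and Lemma 2.2 that $L\in$ PSPACE. □

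The convergence result in [12] concerns fixed $\mu$ and $\gamma$, and it is not contradicted. Theorem 6.3 limits what path-following can add to it. Unless PSPACE = EXP, no strategy reaches the stated accuracy with a total number of Newton steps that is polynomial in $\log\mu$.

**6.3. The stress problem.** A method might approximate the stress without producing a plastic strain. We call a solver *reliable* if, for every smooth safe load and every level $\ell$, it stops only with an iterate satisfying $\|\sigma-\bar\sigma\|\le2^{-\ell}$. In the following theorem, the speed of convergence may depend on the load in an arbitrary way.

**Theorem 6.4.** *Suppose that PSPACE $\ne$ EXP. For every reliable solver there is a smooth safe load, for which (P) has a smooth solution, with the following property. For no $c$ does the solver stop within $\ell^c$ steps at all levels $\ell\ge2$.*

*Proof.* In the systems of Lemma 3.1, replace the last row by $z_1\ge1$. For $A\subset\mathbb N$, let $l_A$ be the load associated with these systems, where $\delta_m=a_m^2$ for $m\in A$ and $\delta_m=0$ otherwise. Its values are supplied by the algorithm of Lemma 5.1(ii), with access to $A$. If $A\subset L$, then Theorem 5.2(i) applies. In that case there is a smooth solution and $\bar\sigma=\sigma^*$.

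Suppose instead that $A$ contains some $m\notin L$. By Lemma 3.1(iii), no $z\ge0$ satisfies the $m$-th system up to $1/d_m$. By Theorem 5.2(ii), $\mathcal R(p)>\delta_m^8$ for every $p$. From (2.2) and (5.3) we obtain
$$(\mathbb C^{-1}\sigma^*,\sigma^*)-(\mathbb C^{-1}\bar\sigma,\bar\sigma)\ge2c_0\delta_m^8 .$$
Both stresses are bounded in $Q$ uniformly in $A$. Thus, with a fixed $c_1>0$,
$$\|\bar\sigma-\sigma^*\|\ge c_1\delta_m^8 .\tag{6.3}$$

Assume that the assertion fails for some reliable solver. The subsets of $L$ form a compact metrizable space in the product topology. This space is then the union, over $c\in\mathbb N$, of the sets
$$\mathcal P_c=\{A\subset L:\ \text{on }l_A\text{ the solver stops within }\ell^c\text{ steps for all }\ell\ge2\}.$$
Each $\mathcal P_c$ is closed, because a finite run consults finitely many cells. By Baire's theorem, some $\mathcal P_c$ has an interior point. Hence there are $m_0$ and a finite set $A_0\subset L$ such that $A_0\cup\{m\}\in\mathcal P_c$ for all $m\in L$ with $m>m_0$.

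Given any $m>m_0$, put $A=A_0\cup\{m\}$. Choose $\ell=\operatorname{poly}(\log m)$ with $\ell\ge\log_2 m$ and $4\cdot2^{-\ell}\le c_1\delta_m^8$. Simulate $\ell^c$ steps on $l_A$.

- If $m\in L$, the solver stops with $\|\sigma-\sigma^*\|\le2^{-\ell}$.
- If $m\notin L$, then either it does not stop or, by (6.3), it stops with $\|\sigma-\sigma^*\|\ge3\cdot2^{-\ell}$.

By Lemmas 2.2 and 5.1(ii), these cases can be distinguished in space $\operatorname{poly}(\log m)$. Thus $L\in$ PSPACE, a contradiction. □

**6.4. The displacement.** In [12, Theorem 5.3], the regularized displacements converge along subsequences to solutions, and no rate is given. Our last result shows that no computable approximation scheme admits a computable rate in general. It needs no complexity assumption and no restriction on the algorithm. The diagonal argument is the classical one used for ordinary differential equations in [22].

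**Theorem 6.5.** *There is a smooth safe load, computable in polynomial space and admitting a smooth solution of (P), with the following property. No algorithm produces, for every $k\in\mathbb N$, a piecewise affine function with rational data whose $L^1$-distance from the set of displacements solving (P) is at most $2^{-k}$.*

*Proof.* Let $q_m=q_0+\lceil\log_2m\rceil$, and run the $m$-th Turing machine on the input $m$. If it never halts, take $\delta_m=0$ and the zero system. If it halts after $j$ steps, take $\delta_m=2^{-j}a_m^2$. In that case the system is $z_1\ge1$ if the output is $0$, and $-z_1\ge0$ otherwise, padded with zeros. Simulating $k$ steps determines the numbers in Lemma 5.1(ii) up to $2^{-k}$. Hence the associated load is computable in polynomial space, and Theorem 5.2(i) applies.

By (5.3), every solution $(u,e,p)$ satisfies $e=e^*$ and $\mathcal R(p)=0$. By Theorem 5.2(ii), $Z_m(p)\ge\frac34$ if the $m$-th machine outputs $0$, and $Z_m(p)\le\frac14$ if it halts with another output. After integration by parts, $Z_m(p)=Z_m(\varepsilon(u)-e^*)$ is a computable affine function of $u\in L^1(\Omega)^2$ with a computable Lipschitz bound.

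An algorithm as in the statement would therefore give a total computable function $F:\mathbb N\to\{0,1\}$ that differs at $m$ from the output of the $m$-th machine whenever that machine halts. Taking for $m$ the index of a machine computing $F$ gives a contradiction. □

**6.5. Outlook.** The lower bounds in Theorems 6.1, 6.3 and 6.4 exceed every power of $\ell$. We have not shown that the number of steps must grow like a power of $1/h$. Our loads are also degenerate, in that a whole region of the bar is at yield and is crossed by slip lines with both ends on $\Gamma_1$. Mesh-independent convergence under a suitable nondegeneracy condition therefore remains possible. Unless PSPACE = EXP, such a condition must go beyond smoothness of the data, the existence of a smooth solution and the safe-load condition. Finally, the construction of $v$ in Section 5 uses two dimensions. We have not treated an initially undeformed three-dimensional body.
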